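# Online Learning of Halfspaces with Semi-Random Monotonic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study halfspaces whose labels an adversary may flip with any probability below an envelope that decreases with the distance to the boundary. The model contains Massart noise, monotonic noise and semi-random generalized linear models. Beyond constant envelopes, existing efficient learners need independent examples and an envelope that is either known or Lipschitz. We give a polynomial-time online learner that needs none of these. On $T$ adversarially chosen points of $\mathbb R^d$ with margin $\gamma$, its number of mistakes exceeds the sum of the envelope by $\widetilde O(\sqrt T\min\{1/\gamma,\ d\log^{3/2}(1/\gamma)\})$. In the batch setting this gives a proper learner with sample complexity $\widetilde O(\gamma^{-2}\epsilon^{-2})$, which is optimal up to a logarithmic factor. The best previous bound, $\widetilde O(\gamma^{-2}\epsilon^{-4})$, assumed a known envelope. We also give an efficient learner that uses $\mathrm{poly}(d,1/\epsilon)$ examples with no margin assumption.

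## 1 Introduction

In linear classification a learner sees examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$, where $y$ is a noisy copy of $\operatorname{sign}\langle w^*,x\rangle$ for an unknown unit vector $w^*$. Whether it can predict well in polynomial time depends on the noise. We assume only that

$$\Pr\big(y\ne\operatorname{sign}\langle w^*,x\rangle\mid x\big)\le\eta\big(|\langle w^*,x\rangle|\big)\tag{1}$$

for an unknown nonincreasing function $\eta$, the *envelope*. Below the envelope, the noise rate may depend on $x$ arbitrarily. The goal is an error close to

$$\bar\eta=\mathbb E\,\eta(|\langle w^*,x\rangle|),$$

which is the error of $w^*$ when (1) holds with equality. A constant envelope gives Massart noise. Equality in (1) gives the monotonic noise of Bylander (1998), which includes the logistic and probit models.

Constant envelopes have received the most attention. Diakonikolas, Gouleakis and Tzamos (2019) reached error $\eta+\epsilon$ in polynomial time, and Chen et al. (2020) did so with a proper learner. Diakonikolas, Kane and Tzamos (2021) made the sample size independent of the bit complexity. Under a margin $\gamma$, Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) obtained sample complexity $\widetilde O(\gamma^{-2}\epsilon^{-2})$. For adversarially chosen points, Diakonikolas, Kontonis, Tzamos and Zarifis (2024) proved the mistake bound $\eta T+O(T^{3/4}/\gamma)$. The benchmark cannot in general be replaced by the true error of $w^*$, even when that error is tiny, because of statistical query lower bounds (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022).

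Less is known for general envelopes. When $\mathbb E[y\mid x]$ is exactly a monotone Lipschitz function of $\langle w^*,x\rangle$, the Isotron learns it (Kalai and Sastry, 2009; Kakade et al., 2011). Chen et al. (2020) introduced the semi-random version (1) as a misspecified generalized linear model. Their learner is polynomial in $1/\epsilon$ and in the Lipschitz constant of the link. Chandrasekaran et al. (2024) used $\widetilde O(\gamma^{-2}\epsilon^{-4})$ examples under a margin $\gamma$, assuming that the link is known.

Two obstacles keep these methods from going further. First, the envelope cannot be estimated by regression, because the labels need not follow it. Second, the Forster transform, which is used to remove margin assumptions, rescales each point separately. This preserves a constant envelope but destroys (1). It has therefore remained open whether a general unknown envelope is harder than a constant one, in sample size or in its need for a margin.

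We show that it is not harder in either sense. Our main result is an efficient online learner that is not told $\eta$ and makes at most

$$\sum_{t=1}^T\eta(|\langle w^*,x_t\rangle|)+\widetilde O\Big(\sqrt T\,\min\Big\{\frac1\gamma,\ d\log^{3/2}\frac1\gamma\Big\}\Big)$$

mistakes on adaptively chosen points. Here $\widetilde O$ hides logarithms of $T$, $d$, $1/\epsilon$, the inverse failure probability and the displayed expression. The result and its method have three consequences.

1. Under a margin $\gamma$, a halfspace with error $\bar\eta+\epsilon$ can be learned efficiently from $\widetilde O(\gamma^{-2}\epsilon^{-2})$ examples. Up to a logarithm, no learner does better.
2. Time and sample size can instead be polynomial in $d$ and $\log(1/\gamma)$, still with sample size proportional to $\epsilon^{-2}$. To our knowledge, the online form of this bound is new even for Massart noise.
3. For independent examples, $\mathrm{poly}(d,1/\epsilon)$ examples suffice for an efficient learner, with no dependence on a margin, a norm or a Lipschitz constant.

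Section 2 states the mistake bound and Section 3 proves it. Section 4 derives a proper learner and risk bounds, which Section 5 applies to specific noise models. Section 6 removes the margin, and Section 7 lists what remains open.

## 2 Main Technical Result

Fix a unit vector $w^*\in\mathbb R^d$ and a nonincreasing $\eta:[0,1]\to[0,1]$, and put $\beta=1-2\eta$. In round $t$ an adversary who has seen all earlier rounds picks a point $x_t$ with $\|x_t\|\le1$ and a number $f_t\in[-1,1]$. The learner sees $x_t$ and predicts $\hat y_t\in\{-1,+1\}$. It then sees a label $y_t\in\{-1,+1\}$, drawn with mean $f_t$ independently of the learner's current random choice.

Write $z_t=\langle w^*,x_t\rangle$, $\eta_t=\eta(|z_t|)$ and $\beta_t=\beta(|z_t|)$. The adversary must satisfy

$$f_tz_t\ge\beta_t|z_t|,\tag{2}$$

which is (1) when $z_t\ne0$. We say that the envelope has *scale* $\gamma$ if $\eta(r)\ge1/2$ for all $r<\gamma$.

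**Theorem 1.** *Let $T\ge2$ and $\gamma,\delta\in(0,1/2]$. Algorithm 1 below is given $T$ and $\gamma$ and uses $\mathrm{poly}(d,T,\log(1/\gamma))$ operations. For every $w^*$, every envelope of scale $\gamma$ and every adversary satisfying (2), with probability at least $1-\delta$ it makes at most $\sum_t\eta_t+R_T$ mistakes, where*

$$R_T=O\left(\sqrt T\,\min\left\{\frac{\sqrt{\log(T/\delta)}}{\gamma},\ \ d\log\frac{T}{\gamma\delta}\,\sqrt{\log T\,\log\frac1\gamma}\right\}\right).$$

Operations are real arithmetic operations, square roots, exponentials and logarithms.

**Remark (margins).** If $|z_t|\ge\gamma$ for all $t$, we can replace $\eta$ by $\max(\eta,1/2)$ on $[0,\gamma)$ without changing any $\eta_t$. So a margin is a special case of the scale condition. The theorem also allows points inside the margin, and it allows $\eta>1/2$. For example, labels near the boundary may be fully adversarial.

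**Remark (optimality).** Every learner has an expected excess of $\Omega(\min\{T,\sqrt{dT},\sqrt T/\gamma\})$ mistakes on some instance; see Appendix B. Hence the exponent of $T$ is optimal in both bounds. When $d,T\ge\gamma^{-2}$, the first bound is optimal up to $\sqrt{\log T}$.

## 3 Proof of the Main Technical Result

The learner issues a forecast $p_t\in[-1,1]$ of the label and predicts essentially its sign. The forecast need not be close to $f_t$. We will show only that $\sum_t|p_t|$ is nearly as large as $\sum_t\beta_t$, and that the predictions earn the advantage $|p_t|$ on average.

Several ingredients are known.

- Forecasts are chosen by defensive forecasting (Vovk, Takemura and Shafer, 2005), applied to the Gaussian mixtures used in self-normalized bounds (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011).
- Treating an unknown link through residual tests and thresholds of the forecast follows Gopalan et al. (2023) and Okoroafor, Kleinberg and Kim (2025).
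- Layers and inverse-leverage weights come from linear bandits (Auer, 2002; He et al., 2022; Zhao et al., 2023).
- A monotonicity inequality similar to (4) below is used for known links by Chandrasekaran et al. (2024).

**The algorithm.** Write $\|v\|_U=\sqrt{v^\top Uv}$. Set

$$K=\lceil\sqrt T\rceil,\qquad L=\lceil\log_2K\rceil+1,\qquad\alpha_\ell=2^{\ell-L}\quad(1\le\ell\le L),$$

so that $\alpha_1\le T^{-1/2}$ and $\alpha_L=1$. For $p\in[-1,1]$ and $k\in\{0,\dots,K\}$, define

$$\psi(p)=\max\{-1,\min\{1,Kp\}\},\qquad\phi_k(p)=\max\big\{0,\,1-\big|K|p|-k\big|\big\}.$$

The functions $\phi_k$ sum to one. For an integer interval $I\subseteq\{0,\dots,K\}$, put $\phi_I=\sum_{k\in I}\phi_k$.

A *test* specifies in each round a vector $\xi_t(p)$ that is continuous in $p$. We use three kinds of tests:

- **(a)** the scalar $\psi(p)/\sqrt T$;
- **(b)** $\phi_{[0,j]}(p)\,x_t/\sqrt T$, for each $0\le j\le K$;
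- **(c)** $\phi_{[k_0,j]}(p)\,\omega_t^{I,\ell}x_t/\gamma$, for each interval $I=[k_0,k_1]$, each $j\in I$ and each $\ell\le L$.

The weights $\omega_t^{I,\ell}$ are defined in the algorithm. The number of tests is $N=O(K^3L)$. Each test keeps

$$G_t=\sum_{s\le t}(y_s-p_s)\xi_s(p_s),\qquad U_t=\mathrm{Id}+\sum_{s\le t}\xi_s(p_s)\xi_s(p_s)^\top,$$

and has capital $\Psi(G_t,U_t)$, where

$$\Psi(G,U)=(\det U)^{-1/2}\exp\big(\tfrac12\|G\|_{U^{-1}}^2\big).$$

Let $C_t$ be the total capital of all tests after round $t$, so $C_0=N$. Let $C_t(p,y)$ be the value it would take with forecast $p$ and label $y$ in round $t$.

> **Algorithm 1.** Initialize $V_0^{I,\ell}=\gamma^2\,\mathrm{Id}$ for all $I$ and $\ell$. In round $t$, receive $x_t$ and do the following.
>
> 1. For each $I$, set $\rho_t^{I,1}=1$. For $\ell=1,\dots,L$, with the convention $\alpha_\ell/0=\infty$, set
> $$\omega_t^{I,\ell}=\min\Big\{\rho_t^{I,\ell},\ \alpha_\ell\big/\|x_t\|_{(V_{t-1}^{I,\ell})^{-1}}\Big\},\qquad\rho_t^{I,\ell+1}=\rho_t^{I,\ell}-\omega_t^{I,\ell}.$$
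> 2. Find $p_t\in[-1,1]$ with $C_t(p_t,y)\le e^{1/T}C_{t-1}$ for both $y=\pm1$.
> 3. Predict $+1$ with probability $(1+\psi(p_t))/2$, and $-1$ otherwise.
> 4. Receive $y_t$, update the tests, and set $V_t^{I,\ell}=V_{t-1}^{I,\ell}+\phi_I(p_t)(\omega_t^{I,\ell})^2x_tx_t^\top$.

The proof of Theorem 1 has four steps.

### Step 1: The forecasts pass all tests

Let $\lambda=2\ln(3N/\delta)$. The following lemma is proved in Appendix A.

**Lemma 2.** *The forecast in line 2 exists and can be found with $O(\log(T/\gamma))$ evaluations of $C_t(p,y)$. With probability at least $1-\delta/2$, every test and every vector $v$ satisfy*

$$\sum_t(f_t-p_t)\langle v,\xi_t(p_t)\rangle\le2\|v\|_{U_T}\sqrt{\ln\det U_T+\lambda}.$$

The lemma gives the claimed running time. From now on we work on its event. Tests (a) and (b) have $\operatorname{tr}(U_T-\mathrm{Id})\le1$, so $U_T\preceq2\,\mathrm{Id}$ and $\ln\det U_T\le1$. With $E=2\sqrt{2T(1+\lambda)}$, we get

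$$\Big|\sum_t(f_t-p_t)\psi(p_t)\Big|\le E,\qquad\sum_t\phi_{[0,j]}(p_t)(f_t-p_t)z_t\le E\quad\text{for all }j.\tag{3}$$

### Step 2: Comparing the forecasts with the envelope

Define the *shortfall* $e_t=\beta_t-|p_t|-2/K$, and note that $e_t\le1$. The next lemma bounds sums of shortfalls by the quantities that the tests control. The unknown envelope only determines a nonnegative combination of the tests.

**Lemma 3.** *For each $\kappa\ge0$ there are numbers $\gamma\le\theta_0\le\dots\le\theta_K\le1$, depending only on $\eta$, $K$ and $\kappa$, with the following property. Let $I=[k_0,k_1]$, let $\omega_t\ge0$, and suppose that*

$$\sum_t\phi_{[k_0,j]}(p_t)\,\omega_t(f_t-p_t)z_t\le X\quad\text{for all }j\in I.$$

*Then, with $S=\sum_t\phi_I(p_t)\omega_t|z_t|$,*

$$\sum_t\phi_I(p_t)\,\omega_t(e_t-\kappa)\le\frac{X}{\theta_{k_0}}-\frac{\kappa S}{\theta_{k_1}}.$$

*Proof.* Put $c_k=(k+1)/K+\kappa$ and $\theta_k=\inf\{r\in[0,1]:\beta(r)\ge c_k\}$, with $\theta_k=1$ if the set is empty. These numbers are nondecreasing in $k$. They are at least $\gamma$, because $c_k>0$ and $\beta\le0$ on $[0,\gamma)$.

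Since $\beta$ is nondecreasing, $(\beta(r)-c_k)(r-\theta_k)\ge0$ for all $r\in[0,1]$. Equivalently,

$$\beta(r)-c_k\le\frac{(\beta(r)-c_k)\,r}{\theta_k}.\tag{4}$$

If $\phi_k(p_t)>0$, then $|p_t|+\kappa\le c_k\le|p_t|+2/K+\kappa$. Together with (4) and (2), this gives

$$e_t-\kappa\ \le\ \beta_t-c_k\ \le\ \frac{(\beta_t-|p_t|-\kappa)|z_t|}{\theta_k}\ \le\ \frac{(f_t-p_t)z_t-\kappa|z_t|}{\theta_k}.$$

Multiply by $\phi_k(p_t)\omega_t$ and sum over $t$ and $k\in I$. The terms $-\kappa|z_t|/\theta_k$ contribute at most $-\kappa S/\theta_{k_1}$. For the other terms, summation by parts gives

$$\sum_{k\in I}\frac{\phi_k}{\theta_k}=\sum_{j=k_0}^{k_1-1}\Big(\frac1{\theta_j}-\frac1{\theta_{j+1}}\Big)\phi_{[k_0,j]}+\frac{\phi_{[k_0,k_1]}}{\theta_{k_1}}.$$

The coefficients are nonnegative and sum to $1/\theta_{k_0}$, so these terms contribute at most $X/\theta_{k_0}$. ∎

Take $I=[0,K]$, $\kappa=0$ and $\omega_t=1$. By (3),

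$$\sum_te_t\le E/\gamma.\tag{5}$$

### Step 3: Logarithmic dependence on the scale

The factor $1/\gamma$ in (5) comes from dividing the error of a test by $\theta_0$. The weights of Algorithm 1 let the negative term in Lemma 3 cancel almost all of this error. Put

$$D=d\log_2(1+T/\gamma^2),\qquad\Lambda=\sqrt{D+\lambda},\qquad\kappa_\ell=4\Lambda\alpha_\ell.$$

Every matrix $V_T^{I,\ell}$ satisfies $\log_2\det(V_T^{I,\ell}/\gamma^2)\le D$.

Let $\theta_k^\ell$ be the numbers of Lemma 3 for $\kappa=\kappa_\ell$. Call $I=[k_0,k_1]$ *regular* if $\theta_{k_1}^\ell\le2\theta_{k_0}^\ell$ for all $\ell$. For each $\ell$, the integer $\lfloor\log_2(1/\theta_k^\ell)\rfloor$ is monotone in $k$ and changes at most $\log_2(1/\gamma)$ times. Cutting at all these changes partitions $\{0,\dots,K\}$ into

$$J\le\min\{K+1,\ 1+L\log_2(1/\gamma)\}$$

regular intervals. The algorithm need not know this partition, since it runs tests for every interval.

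Fix a regular $I$ and drop it from the superscripts. Define

$$T_I=\sum_t\phi_I(p_t),\qquad M_\ell=\sum_t\phi_I(p_t)\,\omega_t^\ell.$$

**Claim 1.** *For every $\ell$, $\ \sum_t\phi_I(p_t)\,\omega_t^\ell e_t\le2\Lambda+4\Lambda\alpha_\ell M_\ell$.*

*Proof.* Let $Z=\|w^*\|_{V_T^\ell}$ and $S=\sum_t\phi_I(p_t)\omega_t^\ell|z_t|$. By Cauchy–Schwarz and the choice of weights,

$$\omega_t^\ell|z_t|\le\alpha_\ell\|w^*\|_{V_{t-1}^\ell}\le\alpha_\ell Z.$$

Hence $Z^2=\gamma^2+\sum_t\phi_I(p_t)(\omega_t^\ell z_t)^2\le\gamma^2+\alpha_\ell ZS$. Since $Z\ge\gamma$, we obtain $Z\le\gamma+\alpha_\ell S$.

Each test (c) for this $I$ and $\ell$ has $\gamma^2U_T\preceq V_T^\ell$, because $\phi_{[k_0,j]}^2\le\phi_I$. Lemma 2 with $v=\gamma w^*$ therefore gives the hypothesis of Lemma 3 with $X=2\Lambda Z$. By regularity,

$$\sum_t\phi_I(p_t)\,\omega_t^\ell(e_t-\kappa_\ell)\le\frac{2\Lambda(\gamma+\alpha_\ell S)-\kappa_\ell S/2}{\theta_{k_0}^\ell}=\frac{2\Lambda\gamma}{\theta_{k_0}^\ell}\le2\Lambda.\qquad∎$$

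Later layers thus cost more per unit of weight. The next claim shows that little weight reaches them.

**Claim 2.** *For every $\ell\le L$, $\ \sum_t\phi_I(p_t)\,\rho_t^{\ell+1}\le D/\alpha_\ell^2$.*

*Proof.* If $\rho_t^{\ell+1}>0$, then $\omega_t^\ell\|x_t\|_{(V_{t-1}^\ell)^{-1}}=\alpha_\ell$. In such a round, $\det V^\ell$ is multiplied by

$$1+\phi_I(p_t)\alpha_\ell^2\ \ge\ 2^{\phi_I(p_t)\alpha_\ell^2}.$$

The determinant never decreases, and in total it grows by a factor of at most $2^D$. The claim follows since $\rho_t^{\ell+1}\le1$. ∎

We now have $M_\ell\le\min\{T_I,\,4D/\alpha_\ell^2\}$ for every $\ell$. For $\ell\ge2$ this follows from Claim 2 and $\omega_t^\ell\le\rho_t^\ell$. For $\ell=1$ it follows from $T\le1/\alpha_1^2$. If $T_I>0$, split the sum below at $\alpha_\ell=2\sqrt{D/T_I}$ into two geometric series to get

$$\sum_\ell\alpha_\ell M_\ell\le\sum_\ell\min\{\alpha_\ell T_I,\ 4D/\alpha_\ell\}\le8\sqrt{DT_I}.$$

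The same bound is trivial if $T_I=0$.

In each round, $\sum_\ell\omega_t^\ell+\rho_t^{L+1}=1$. We apply Claim 1 to the layers, and Claim 2 with $e_t\le1$ to the remainder:

$$\sum_t\phi_I(p_t)e_t\le2\Lambda L+32\Lambda\sqrt{DT_I}+D.$$

Over the $J$ intervals of the partition, the functions $\phi_I$ sum to one and the numbers $T_I$ sum to $T$. By Cauchy–Schwarz,

$$\sum_te_t\le J(2\Lambda L+D)+32\Lambda\sqrt{DJT}=O\big(\Lambda\sqrt{DJT}\big).\tag{6}$$

The last step uses $J=O(\sqrt T)$, $L=O(\log T)$ and $1\le D\le\Lambda^2$.

### Step 4: Counting mistakes

The conditional probability of a mistake in round $t$ is $(1-f_t\psi(p_t))/2$. Since $p\,\psi(p)\ge|p|-1/K$, inequality (3) gives

$$\sum_tf_t\psi(p_t)\ \ge\ \sum_t|p_t|-\frac TK-E\ =\ \sum_t\beta_t-\sum_te_t-\frac{3T}K-E.$$

Therefore

$$\sum_t\frac{1-f_t\psi(p_t)}2\le\sum_t\eta_t+\frac12\Big(\sum_te_t+3\sqrt T+E\Big).\tag{7}$$

By the Hoeffding–Azuma inequality, with probability at least $1-\delta/2$ the number of mistakes exceeds the left side of (7) by at most $\sqrt{2T\ln(2/\delta)}$.

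Substituting (5) gives the first bound of Theorem 1. Substituting (6) gives the second, because

$$D=O(d\log(T/\gamma)),\qquad\lambda=O(\log(T/\delta)),\qquad J=O(\log T\log(1/\gamma)).$$

This proves Theorem 1. ∎

## 4 Proper Learning and Model Selection

### 4.1 Predicting with halfspaces

The predictions of Algorithm 1 need not come from a halfspace. Under a margin, we can train a halfspace on the points where it disagrees with them. This use of an improper learner as a teacher is due to Chen et al. (2020), and the weights below follow the Perspectron of Chandrasekaran et al. (2024). We set $\operatorname{sign}0=1$.

> **Algorithm 2.** Start from $w_1=0$ and run Algorithm 1 alongside. In round $t$, predict $s_t=\operatorname{sign}\langle w_t,x_t\rangle$. Then set
> $$q_t=\frac{1-s_t\psi(p_t)}2,\qquad g_t=\frac{q_t\,x_t}{|\langle w_t,x_t\rangle|+\gamma},\qquad w_{t+1}=w_t+\frac{\gamma}{\sqrt T}\,y_tg_t.$$

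**Theorem 4.** *In the setting of Theorem 1, suppose also that $|z_t|\ge\gamma$ and $\eta_t\le1/2$ for all $t$. With probability at least $1-\delta$, Algorithm 2 makes at most*

$$\sum_t\eta_t+O\big(\sqrt{T\log(T/\delta)}/\gamma\big)$$

*mistakes.*

*Proof.* In round $t$, the conditional mistake probability of Algorithm 2 exceeds that of Algorithm 1 by $f_t(\psi(p_t)-s_t)/2=-q_tf_ts_t$.

Let $r=|\langle w_t,x_t\rangle|$. The assumptions give $f_tz_t\ge0$, so $f_tz_t\ge|f_t|\gamma\ge-f_ts_t\gamma$. Hence

$$f_t\langle g_t,w^*-w_t\rangle=q_t\,\frac{f_tz_t-f_ts_tr}{r+\gamma}\ge-q_tf_ts_t.$$

It remains to bound the sum of the left side. Expanding $\|w_{t+1}-w^*\|^2$, using $\|g_t\|\le1/\gamma$ and telescoping gives

$$\sum_ty_t\langle g_t,w^*-w_t\rangle\le\sqrt T/\gamma.$$

Also $|\langle g_t,w^*-w_t\rangle|\le(1+r)/(\gamma+r)\le1/\gamma$, and this quantity is determined before $y_t$ is drawn. By Hoeffding–Azuma, with probability at least $1-\delta/4$, replacing $y_t$ by $f_t$ increases the sum by $O(\sqrt{T\log(1/\delta)}/\gamma)$.

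Add this bound to (7) and use (5). One more application of Hoeffding–Azuma, with failure probability $\delta/4$, passes from conditional probabilities to mistakes. ∎

### 4.2 Risk bounds

Now let the examples be independent draws from a distribution that satisfies (1), with $\|x\|\le1$. Write $\operatorname{err}(h)=\Pr(h(x)\ne y)$. We use the standard online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004).

**Theorem 5.** *Suppose the envelope has scale $\gamma$. A learner that is not told $\eta$ finds, with probability at least $1-\delta$, a classifier $h$ with $\operatorname{err}(h)\le\bar\eta+\epsilon$. It uses*

$$n=\min\left\{O\Big(\frac{\log(1/(\gamma\epsilon\delta))}{\gamma^2\epsilon^2}\Big),\ \ \widetilde O\Big(\frac{d^2\log^3(1/\gamma)}{\epsilon^2}\Big)\right\}$$

*examples and $\mathrm{poly}(d,n,\log(1/\gamma))$ operations. If $|\langle w^*,x\rangle|\ge\gamma$ almost surely and $\eta(\gamma)\le1/2$, then the first bound is attained with $h$ a halfspace.*

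*Proof.* Run Algorithm 1 on $T$ examples, drawing the random seed of each round in advance. The prediction in round $t$ is then $h_t(x_t)$ for a classifier $h_t$ that is fixed before $(x_t,y_t)$ is drawn.

By Hoeffding–Azuma, $\sum_t\operatorname{err}(h_t)$ exceeds the number of mistakes by at most $O(\sqrt{T\log(1/\delta)})$. By Hoeffding's inequality, $\sum_t\eta_t$ exceeds $T\bar\eta$ by at most the same amount. Theorem 1 therefore gives

$$\min_t\operatorname{err}(h_t)\le\bar\eta+O(R_T/T).$$

Output the $h_t$ with the fewest errors on $T$ further examples. This adds $O(\sqrt{\log(T/\delta)/T})=O(R_T/T)$. Allot failure probability $\delta/4$ to each of these four estimates, and choose $T$ so that the total excess is at most $\epsilon$.

For the last assertion, use Algorithm 2 and Theorem 4 instead. ∎

## 5 Application: Massart Noise and Generalized Linear Models

### 5.1 Online learning with Massart noise

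Suppose the points have margin $\gamma$ and each label is flipped with probability at most a constant $\eta_0\le1/2$. Take the envelope equal to $1/2$ on $[0,\gamma)$ and to $\eta_0$ on $[\gamma,1]$. Every $\theta_k^\ell$ is then $\gamma$ or $1$, so $J\le L+1$ in (6).

**Corollary 6.** *With probability at least $1-\delta$, and without knowing $\eta_0$, Algorithm 1 makes at most*

$$\eta_0T+O\Big(d\log\frac T{\gamma\delta}\,\sqrt{T\log T}\Big)$$

*mistakes.*

The excess is a small fraction of $T$ after polynomially many rounds, even when the margin is exponentially small in $d$.

### 5.2 Misspecified generalized linear models

Let $\sigma:[-1,1]\to[-1,1]$ be an unknown odd nondecreasing link. Following Chen et al. (2020), suppose that for some $\zeta\ge0$,

$$\mathbb E[y\mid x]\,\operatorname{sign}\langle w^*,x\rangle\ge|\sigma(\langle w^*,x\rangle)|-2\zeta.$$

This gives (1) with $\eta(r)=\min\{1,\,(1-\sigma(r))/2+\zeta\}$.

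**Corollary 7.** *For $\epsilon\le1/2$, error $\frac12\big(1-\mathbb E|\sigma(\langle w^*,x\rangle)|\big)+\zeta+\epsilon$ is efficiently attainable in each of the following cases.*

1. *The margin is $\gamma$ and $\zeta=0$. Then $\widetilde O(\gamma^{-2}\epsilon^{-2})$ examples suffice, and the output is a halfspace.*
2. *The link is $B$-Lipschitz with $B\ge1$, and no margin is assumed. Then $\widetilde O\big(\min\{B^2\epsilon^{-4},\ d^2\epsilon^{-2}\log^3(B/\epsilon)\}\big)$ examples suffice.*

*Proof.* The first case is Theorem 5. For the second, put $\gamma=\epsilon/B$ and replace $\eta$ by $\max(\eta,1/2)$ on $[0,\gamma)$. This raises $\bar\eta$ by at most $\sigma(\gamma)/2\le\epsilon/2$. Now apply Theorem 5 with accuracy $\epsilon/2$. ∎

Appendix B shows that both dimension-free bounds, $\gamma^{-2}\epsilon^{-2}$ and $B^2\epsilon^{-4}$, are optimal up to logarithms.

## 6 Risk Bounds without a Margin

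Some dependence on $\gamma$ is unavoidable online, because an adversary can run a binary search even for noiseless thresholds. With independent examples it can be removed. In this section $x\in\mathbb Z^d$ has coordinates of at most $b$ bits, and $\eta:(0,\infty)\to[0,1]$ is any nonincreasing function.

**Theorem 8.** *Suppose that (1) holds and that $\langle w^*,x\rangle\ne0$ almost surely. From $\mathrm{poly}(d,1/\epsilon)$ examples, and without knowing $\eta$, one can construct a randomized classifier whose expected error is at most $\bar\eta+\epsilon$. It can be evaluated in time $\mathrm{poly}(d,b,1/\epsilon)$.*

The expectation is over the sample and the classifier's random choices. We use the algorithmic Forster transform in the following form.

**Fact** (Diakonikolas, Kane and Tzamos, 2021). *Given a finite multiset $P$ of nonzero integer points, one can compute in polynomial time a nonzero subspace $H$ and an invertible linear map $A:H\to H$ such that*

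$$\sum_{x\in P\cap H}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}\succeq\frac{|P|}{2d}\,\mathrm{Id}_H.$$

Their theorem returns a subspace $H$ containing at least a $\dim(H)/d$ fraction of the points. It makes the average of the displayed matrices equal to $\mathrm{Id}_H/\dim(H)$ up to a prescribed spectral error, which we take to be $1/(2d)$. Repeated points can first be made distinct by positive integer scaling.

We use the transform to reweight points rather than to move them, so that (1) is preserved.

*Proof of Theorem 8.* We obtain excess error $5\epsilon$, and may assume that $1/\epsilon$ is an integer.

**Step 1: A known finite domain.** Suppose that $x_1,\dots,x_n$ are known. An oracle returns a uniformly random index $i$ with a fresh label of mean $f_i$. As before, $z_i=\langle w^*,x_i\rangle\ne0$ and $f_iz_i\ge\beta_i|z_i|$. Let $\hat{\mathbb E}$ denote the average over $i$, and put $\tau=\epsilon^3/(16d^2)$.

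Given forecasts $p\in[-1,1]^n$, form the buckets $\{i:k\epsilon\le|p_i|<(k+1)\epsilon\}$ for $0\le k\le1/\epsilon$. In each bucket, start with $\rho_i=1$. While the set $P$ of its points with $\rho_i>0$ has more than $\epsilon^2n$ elements, perform the following *stage*.

1. Apply the Fact to $P$.
2. For each point of $P\cap H$, choose a power of two $\nu_i\in[\|Ax_i\|,\,2\|Ax_i\|]$. Let $s$ be the minimum of $\rho_i\nu_i$ over these points.
3. Set $u_i=Ax_i/\nu_i$ and $\omega_i=s/\nu_i$ on $P\cap H$, and set both to zero elsewhere. Replace $\rho$ by $\rho-\omega$.

Each stage keeps $\rho\ge0$ and brings at least one more $\rho_i$ to zero. So there are at most $n$ stages in all, and the bit lengths of the weights grow only additively. In each stage,

$$\|u_i\|\le1,\qquad\hat{\mathbb E}\,uu^\top\succeq\frac{\epsilon^2}{8d}\,\mathrm{Id}_H.\tag{8}$$

The *checks* of $p$ are the coordinates of $u$ in all stages, the vector $\operatorname{sign}p$, and the negatives of these. There are at most $2(nd+1)$ checks, all in $[-1,1]^n$.

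We now use the usual multicalibration iteration (Hébert-Johnson et al., 2018), starting from $p=0$. With fresh oracle calls, estimate $\hat{\mathbb E}(f-p)h$ to within $\tau/2$ for every check $h$ of the current $p$. If some estimate is at least $3\tau/2$, replace $p$ by $p+\tau h$, clipped to $[-1,1]$, and repeat. Otherwise stop and output $\operatorname{sign}p$.

When the estimates are accurate, each update lowers $\hat{\mathbb E}(f-p)^2$ by at least $\tau^2$. There are then at most $\tau^{-2}$ updates, and we abort if more are requested. By Hoeffding's inequality, a total of $m=O(\tau^{-4}\log(nd/\tau))$ oracle calls makes all estimates accurate with probability at least $1-\epsilon$. In that case the final $p$ satisfies $\hat{\mathbb E}(f-p)h\le2\tau$ for all of its checks.

**Step 2: The error of the final forecasts.** Fix a stage in bucket $k$. Choose $v\in H$ with $\langle w^*,x\rangle=\langle v,Ax\rangle$ for all $x\in H$, so that $\omega_iz_i=s\langle v,u_i\rangle$. Since $|\langle v,u_i\rangle|\ge\langle v,u_i\rangle^2/\|v\|$, the checks and (8) give

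$$\hat{\mathbb E}\,\omega(f-p)z\ \le\ 2\tau\sqrt d\,s\|v\|\ \le\ \epsilon\cdot\frac{s\|v\|\epsilon^2}{8d}\ \le\ \epsilon\,\hat{\mathbb E}\,\omega|z|.$$

With $c=(k+2)\epsilon$, it follows that $\hat{\mathbb E}\,\omega(\beta-c)|z|\le0$.

Let $\theta>0$ be the least $|z_i|$ with $\beta_i\ge c$, or the largest $|z_i|$ if there is none. As in (4), $\beta_i-c\le(\beta_i-c)|z_i|/\theta$ for all $i$. Hence $\hat{\mathbb E}\,\omega(\beta-c)\le0$, and so

$$\hat{\mathbb E}\,\omega(\beta-|p|-2\epsilon)\le0.$$

Sum over all stages and buckets. The weights add up to at most one at every point. They add up to exactly one outside a set of at most $(1/\epsilon+1)\epsilon^2n\le2\epsilon n$ points. Thus $\hat{\mathbb E}\beta\le\hat{\mathbb E}|p|+4\epsilon$.

The check $-\operatorname{sign}p$ gives $\hat{\mathbb E}f\operatorname{sign}p\ge\hat{\mathbb E}|p|-2\tau$. So the error of $\operatorname{sign}p$ is at most $\hat{\mathbb E}\eta+3\epsilon$. Allowing for inaccurate estimates, its expected error is at most $\hat{\mathbb E}\eta+4\epsilon$.

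**Step 3: An unknown distribution.** Take $n-1$ labeled examples. To classify a new point, insert it into the list at a uniformly random position $i^*$. Run Step 1 on these $n$ points, answering oracle calls with the stored labels, and predict $\operatorname{sign}p_{i^*}$.

The $m$ oracle indices and $i^*$ are all distinct, except with probability at most $(m+1)^2/n$. When they are not distinct, predict arbitrarily. When they are, the run can be coupled exactly with one that receives fresh labels.

In the run with fresh labels, $i^*$ is uniform and independent of the list and the forecasts. Its probability of error is therefore at most $\mathbb E[\hat{\mathbb E}\eta]+4\epsilon=\bar\eta+4\epsilon$. Since $m$ depends only logarithmically on $n$, some $n=\mathrm{poly}(d,1/\epsilon)$ satisfies $(m+1)^2/n\le\epsilon$. ∎

## 7 Conclusion and Future Work

An unknown monotone noise envelope can be matched in polynomial time, even on adversarially chosen points. Under a margin it costs at most a logarithmic factor in sample size over a constant envelope. For independent examples no margin is needed.

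Three questions remain. The dimension-dependent mistake bound is linear in $d$, while our lower bound is of order $\sqrt d$. Our learner is proper only in the regime whose cost is polynomial in $1/\gamma$. Finally, the polynomial in Theorem 8 is large, and we do not know whether $\mathrm{poly}(d)/\epsilon^2$ examples suffice for an efficient learner with no dependence on the margin.

## Appendix A. Proof of Lemma 2

For a standard Gaussian vector $g$, completing the square gives

$$\Psi(G,U)=\mathbb E_g\exp\big(\langle g,G\rangle-\tfrac12g^\top(U-\mathrm{Id})g\big).$$

If $y\in\{-1,+1\}$ has mean $p$, Hoeffding's lemma gives $\mathbb E_y\,e^{a(y-p)-a^2/2}\le1$ for every real $a$. Taking $a=\langle g,\xi\rangle$, we find for every fixed $\xi$ that

$$\mathbb E_y\,\Psi\big(G+(y-p)\xi,\ U+\xi\xi^\top\big)\le\Psi(G,U).\tag{9}$$

**Finding the forecast.** Summing (9) over the tests gives

$$\frac{1+p}2\,C_t(p,1)+\frac{1-p}2\,C_t(p,-1)\le C_{t-1}\qquad\text{for all }p\in[-1,1].\tag{10}$$

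Let $\Delta(p)=\ln C_t(p,1)-\ln C_t(p,-1)$. There are three cases.

- If $\Delta(1)\ge0$, then $C_t(1,-1)\le C_t(1,1)\le C_{t-1}$, so $p_t=1$ works.
- If $\Delta(-1)\le0$, then $p_t=-1$ works in the same way.
- Otherwise the continuous function $\Delta$ changes sign. Any $p$ with $|\Delta(p)|\le1/T$ works, since by (10) the smaller of the two values $C_t(p,\pm1)$ is at most $C_{t-1}$.

Each $\xi_t(\cdot)$ has norm at most $1/\gamma$ and is $(K/\gamma)$-Lipschitz. Also $\|G_t\|\le2T/\gamma$ and $U_t\succeq\mathrm{Id}$. The logarithm of each test's capital is therefore $\mathrm{poly}(T/\gamma)$-Lipschitz in $p$. The same holds for the logarithm of their sum, and hence for $\Delta$. Bisection thus finds the forecast in $O(\log(T/\gamma))$ steps.

**The inequality.** Line 2 of the algorithm ensures $C_T\le eN$. So every test satisfies

$$\|G_T\|_{U_T^{-1}}^2\le\ln\det U_T+2\ln(eN)\le\ln\det U_T+\lambda.$$

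Let $G'_t=\sum_{s\le t}(y_s-f_s)\xi_s(p_s)$. The vector $\xi_t(p_t)$ is determined before $y_t$ is drawn. By (9) with $f_t$ in place of $p$, the process $\Psi(G'_t,U_t)$ is a nonnegative supermartingale that starts at one.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every test has $\Psi(G'_T,U_T)\le2N/\delta$. On this event,

$$\|G'_T\|_{U_T^{-1}}^2\le\ln\det U_T+\lambda.$$

Since $\sum_t(f_t-p_t)\xi_t(p_t)=G_T-G'_T$, the lemma follows from the triangle and Cauchy–Schwarz inequalities. ∎

## Appendix B. Lower Bounds

This is the standard hypercube argument. Let $m\le d$, $0<a\le1/2$ and $v\in\{-1,+1\}^m$. Draw $x$ uniformly from the first $m$ coordinate vectors, and give the $i$-th of them a label of mean $av_i$. With $w^*=v/\sqrt m$, the margin is $1/\sqrt m$, and (1) holds with equality for $\bar\eta=(1-a)/2$.

**Lemma 9.** *If $v$ is uniformly random, every learner with $n\le m/(8a^2)$ examples has expected error at least $\bar\eta+a/4$.*

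*Proof.* The excess error of a classifier is $a$ times the fraction of coordinates on which it disagrees with $v$. Flipping $v_i$ changes the law of the sample by a Kullback–Leibler divergence of

$$\frac nm\,a\ln\frac{1+a}{1-a}\le\frac{4a^2n}m\le\frac12.$$

By Pinsker's inequality, the two laws are within total variation distance $1/2$. So the learner disagrees with $v_i$ with probability at least $1/4$. ∎

For the online bound, take $m=\min\{d,\lfloor\gamma^{-2}\rfloor\}$ and $a=\min\{1/2,\sqrt{m/(8T)}\}$, and apply the lemma in each round. The expected number of mistakes exceeds $\sum_t\eta_t$ by at least

$$aT/4=\Omega\big(\min\{T,\sqrt{dT},\sqrt T/\gamma\}\big).$$

For the batch bounds, take $a=8\epsilon\le1/2$. The excess error lies in $[0,a]$ and has mean at least $a/4$, so it exceeds $\epsilon$ with probability at least $1/7$. In dimension $d\ge m$ we obtain two bounds.

- With $m=\lfloor\gamma^{-2}\rfloor$, the margin is at least $\gamma$, and $\Omega(\gamma^{-2}\epsilon^{-2})$ examples are necessary.
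- With $m=\lfloor B^2/a^2\rfloor$, the labels follow the $B$-Lipschitz link $r\mapsto a\sqrt m\,r$, clipped to $[-1,1]$, and $\Omega(B^2\epsilon^{-4})$ examples are necessary.
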